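# Uncorrected Kernel Tests after Adaptive Experiments: A Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** After an adaptive experiment, a test designed for independent data is usually trusted only if the design is stable. We show that for quadratic kernel statistics a different property suffices: limited memory of the algorithm that collected the data. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the spectrum of the outcome kernel. Suppose the algorithm carries $m$ bits and the top $m$ eigenvalues hold a vanishing share of $\sum_i\lambda_i^2$. Under regularity conditions, the ordinary studentized kernel treatment effect statistic is then asymptotically standard normal under the null, even conditionally on the algorithm's final state. No stability, stabilizing weights or sample splitting are needed. Without contexts, the studentized MMD test is valid with unknown propensities, optional stopping and data-driven choice of arms. The threshold is sharp: above it, a logging algorithm can drive the type-I error arbitrarily close to one.

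## 1 INTRODUCTION

Bandit algorithms use early outcomes to choose later treatments. The variance of an estimator then becomes random and correlated with its error, and classical calibration can fail. There are two standard remedies. One is to prove that the design is *stable*, meaning that the accumulated variance is asymptotically deterministic (Lai and Wei, 1982). The other is to reweight the observations until it is (Hadad et al., 2021; Bibaut et al., 2021).

Zenati, Bozkurt and Gretton (2026) brought the second remedy to *distributional* effects. They test the kernel treatment effect (KTE) by learning a witness on half of the data and sequentially normalizing a projected score on the other half. They leave open whether, beyond this projected setting, i.i.d. kernel procedures remain valid under a principle similar to stability.

We answer this question for the full quadratic statistic, in the regime where its i.i.d. limit is Gaussian. That regime includes Gaussian kernels at the minimax-optimal bandwidth. Stability turns out to be unnecessary there. To distort the statistic an algorithm must keep track of it, and this takes about as many bits as the kernel has effective dimensions.

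We make four contributions. *i)* We prove that the uncorrected KTE test is asymptotically exact after any contextual algorithm with enough exploration and with memory below a spectral threshold, and we give its local power. *ii)* For context-free algorithms we remove the need for known propensities and for an exploration floor, and we allow optional stopping and selection of arms. *iii)* We prove a matching converse. *iv)* For Gaussian kernels with bandwidth $h$ in dimension $p$, we locate the threshold at $h^{-p}$ bits whenever $\log n\ll h^{-p}\le n/\log^3n$.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the validity theorems and Section 5 the converse. Section 6 concludes. All proofs are in the appendix.

## 2 RELATED WORKS

Shen et al. (2026) obtain uncorrected inference for scalar targets under directional stability, and Guo and Xu (2026) assume convergence of scaled inverse propensities. Leiner et al. (2026) either assume that the variance converges, possibly to a random limit, or estimate conditional variances under an entropy bound on the policy class. Zenati et al. (2026) use a similar bound. Online debiasing (Deshpande et al., 2018) needs no propensities but modifies the estimator. We assume neither convergence nor an entropy bound, and we leave the statistic unchanged.

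For independent data, normal limits of degenerate $U$-statistics go back to Hall (1984) and de Jong (1987). Studentized MMD tests are studied by Gao and Shao (2023) and Li and Yuan (2024), and doubly robust KTE tests by Martinez-Taboada et al. (2023). Chatterjee and Ramdas (2025) and Li et al. (2026) modify quadratic statistics so that martingale limit theory gives Gaussian calibration.

Description length, information usage and bounded-memory analysts appear in adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016; Zrnic and Hardt, 2019). Those results bound the damage from adaptivity, whereas we obtain exact limits. Our guiding intuition comes from streaming lower bounds for frequency moments (Indyk and Woodruff, 2003; Woodruff, 2004). A similar model of batches with persistent memory is used for regret bounds by Huang et al. (2026). The proofs borrow the orthogonality idea behind stable martingale limits (Jacod, 1997), the sketch of Alon et al. (1999), self-normalized mixtures (de la Peña et al., 2004; Bercu and Touati, 2008), and Tropp's (2011) use of Lieb's theorem.

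## 3 PROBLEM STATEMENT

### 3.1 Adaptive data collection with bounded memory

The units $(X_t,(Y_t(b))_{b\in\mathcal A})$, $t\le n$, are i.i.d., and $\mathcal A$ is finite. The logging algorithm draws $A_t\sim\pi_t(\cdot\mid X_t)$ using an independent seed and observes $Y_t=Y_t(A_t)$. Let $\omega_t$ consist of unit $t$ and its seed, and let $\mathcal F_t=\sigma(\omega_1,\dots,\omega_t)$.

**Definition 3.1 (Logger).** An *$(m,L)$-logger* has deterministic checkpoints $0=t_0<\dots<t_B=n$ with gaps at most $L$. It has states $M_0,\dots,M_B$, each taking at most $2^m$ values, with $M_0$ constant. For $t_j<t\le t_{j+1}$, the policy $\pi_t$ is a measurable function of $M_j$ and the observations and seeds of rounds $t_j+1,\dots,t-1$. The state $M_{j+1}$ is a measurable function of $M_j$ and those of rounds $t_j+1,\dots,t_{j+1}$. We write $M=M_B$.

These functions are otherwise arbitrary and may depend on time. Only the information *used for decisions* is limited. The analyst keeps the complete log.

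**Example 3.2.** Suppose contexts and rewards are read at $O(\log n)$-bit precision. Explore-then-commit, UCB and conjugate Thompson sampling store counts and sums, so $m=O(|\mathcal A|\log n)$ and $L=1$. The ridge-based $\varepsilon$-greedy policy in the experiments of Zenati et al. (2026), with $p_x$ covariates, has $m=O(|\mathcal A|p_x^2\log n)$.

The distribution, the kernel and the logger may all depend on $n$. Our limits are therefore uniform over any class on which the stated conditions hold uniformly.

### 3.2 Target estimand and spectrum

Let $k_{\mathcal Y}$ be a bounded measurable kernel with separable RKHS and feature map $\phi$. Fix two actions $a,a'$ and put

$$\eta(b)=\mathbb E\,\phi(Y(b)),\qquad \Psi=\eta(a)-\eta(a'),\qquad \tau=\|\Psi\|.$$

The null $H_0$ states that $Y(a)$ and $Y(a')$ have the same law. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of

$$\Gamma=\tfrac12\operatorname{Cov}\phi(Y(a))+\tfrac12\operatorname{Cov}\phi(Y(a')).$$

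Our tests do not change when the kernel is rescaled, so in the analysis we **normalize** $\sum_i\lambda_i^2=1$. Define

$$\kappa=\sup_y k_{\mathcal Y}(y,y),\qquad \rho(m)=\sum_{i\le m}\lambda_i^2 .$$

### 3.3 The uncorrected statistic

Let $\bar\mu$ be an outcome model fixed before the experiment, possibly zero. Put $\zeta=\max_{b\in\{a,a'\}}\mathbb E\|\bar\mu(b,X)-\eta(b)\|^2$. The doubly robust score is $\hat\phi_t=\hat\phi_t(a)-\hat\phi_t(a')$, where

$$\hat\phi_t(b)=\frac{\mathbb 1\{A_t=b\}}{\pi_t(b\mid X_t)}\big(\phi(Y_t)-\bar\mu(b,X_t)\big)+\bar\mu(b,X_t).$$

We study the statistic one would use for independent data:

$$U_n=\sum_{s<t}\langle\hat\phi_s,\hat\phi_t\rangle,\qquad V_n=\sum_{s<t}\langle\hat\phi_s,\hat\phi_t\rangle^2,\qquad T_n=U_n/\sqrt{V_n}.$$

The test rejects when $T_n>z_{1-\gamma}$. It uses the logged propensities and ignores the order of the observations.

## 4 VALIDITY WITHOUT CORRECTION

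### 4.1 Contextual experiments

**Theorem 4.1 (Conditional normality and power).** Let the data come from an $(m,L)$-logger with $m\ge\log_2n$ and $\pi_t(b\mid x)\ge\delta$ for $b\in\{a,a'\}$. Put

$$r_n=\frac{m\lambda_m\kappa\log^3n}{n}+\frac{\kappa^2}{n^2}+\zeta^2,$$

and assume

$$\delta^{-6}\big(\rho(m)+r_n+L/n\big)\to0. \tag{1}$$

*(i)* Suppose $n\tau^2=O(1)$, which includes $H_0$. With $\Delta_n=\binom n2\tau^2/\sqrt{V_n}$,

$$\mathbb E\sup_x\big|\mathbb P(T_n-\Delta_n\le x\mid M)-\Phi(x)\big|\to0,$$

and $\mathbb P(T_n>z_{1-\gamma})-\mathbb E\,\Phi(\Delta_n-z_{1-\gamma})\to0$.

*(ii)* If $\delta$ is fixed and $n\tau^2\to\infty$, then $T_n\to\infty$ in probability.

The main condition is $\rho(m)\to0$. For independent data, the classical spectral condition for normality is $\rho(1)\to0$. Adaptivity thus replaces the largest eigenvalue by the largest $m$ eigenvalues.

### 4.2 Unknown propensities, stopping and selection

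Now suppose the policies do not depend on the current context. The logger may also stop, which we model by an idle action. Let $N,N'$ be the numbers of pulls of $a,a'$, and let $\widehat{\mathrm{MMD}}{}^2$ be the usual unbiased two-sample estimator. Let $\hat H$ be the average of

$$\tfrac14\big\langle\phi(y_1)-\phi(y_2),\,\phi(y_3)-\phi(y_4)\big\rangle^2$$

over ordered quadruples of distinct pooled observations. The studentized MMD statistic is

$$T_n'=\frac{\widehat{\mathrm{MMD}}{}^2}{(1/N+1/N')\sqrt{2\hat H}}.$$

**Theorem 4.2 (The ordinary MMD test).** Assume $H_0$ and a context-free $(m,L)$-logger with $m\ge\log_2n$. Let $N_*\le n$ be a deterministic integer such that

$$(\log n)^{15}\Big(m\lambda_1^2+\frac{m\lambda_1\kappa}{N_*}+\frac{\kappa^2}{N_*^2}+\frac L{N_*}\Big)\to0. \tag{2}$$

Then

$$\mathbb E\Big[\mathbb 1\{N\wedge N'\ge N_*\}\sup_x\big|\mathbb P(T_n'\le x\mid M,N,N')-\Phi(x)\big|\Big]\to0 .$$

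The logger may be deterministic and unknown to the analyst. The sample sizes may be random even in order of magnitude. We have not optimized the logarithmic factor.

**Remark 4.3 (Selected comparisons).** Both theorems are conditional on $M$. With a fixed number of arms, the pair to be tested may therefore be chosen from the final state, for instance the empirical winner and the runner-up. Suppose (2) holds for each null pair. Summing over pairs, the probability of a false rejection is $\gamma$ times the probability that a null pair with $N\wedge N'\ge N_*$ is tested, plus $o(1)$.

### 4.3 Why memory matters

Under $H_0$, $U_n$ is a martingale with increments $\langle S_{t-1},\hat\phi_t\rangle$, where $S_{t-1}$ is the running sum of scores. The Doob martingale of any function of the final state responds to $\hat\phi_t$ along a direction determined by the current state. There are at most $2^m$ such directions, and a vector spread over many more than $m$ dimensions is nearly orthogonal to all of them. So $U_n$ is nearly orthogonal to everything the logger can compute.

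The random variance of $U_n$, by contrast, *can* be tracked to small relative error by a short sketch. The statistic is therefore asymptotically Gaussian given its own variance, and studentization works. A difference in means has no such protection, since $O(\log n)$ bits suffice to track it and to destroy its normality (Zhang et al., 2020).

## 5 SHARPNESS OF THE THRESHOLD

### 5.1 Failure above the threshold

**Theorem 5.1 (Converse).** Assume $H_0$ and $\lambda_1+\kappa/n+\zeta\to0$. Let $k=k_n$ satisfy $\liminf\rho(k)>0$, let $B\to\infty$ with $B\le n$, and fix $\gamma\in(0,1)$.

*(i)* For every $\delta\in(0,\frac12)$ there is a context-free $(O(k\log B),\lceil n/B\rceil)$-logger with floor $\delta$ for which $\liminf\mathbb P(T_n>z_{1-\gamma})>\gamma$. It uses only two policies.

*(ii)* For every $\epsilon>0$ there are a fixed $\delta>0$ and a context-free logger with floor $\delta$ and the same order of memory and checkpoint gap for which $\liminf\mathbb P(T_n>z_{1-\gamma})\ge1-\epsilon$.

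Part (i) shows that a small policy class cannot replace small memory. Since $B$ may diverge arbitrarily slowly, the two directions match without a logarithmic gap.

**Corollary 5.2 (Characterization).** Assume $H_0$, $m\ge\log_2n$ and $\lambda_1+r_n\to0$, and fix $\delta\in(0,\frac12)$. The following are equivalent.

1. $\rho(m)\to0$.
2. For some $m'$ with $m'/m\to\infty$, the test has asymptotic level $\gamma$ under every sequence of $(m',o(n))$-loggers with floor $\delta$.

### 5.2 Gaussian kernels

**Corollary 5.3.** Let $Y(a),Y(a')\in[0,1]^p$ have uniformly bounded densities $f_a,f_{a'}$, with $p$ fixed. Take $k_{\mathcal Y}(y,y')=e^{-|y-y'|^2/(2h^2)}$, $\bar\mu=0$ and a fixed floor $\delta\in(0,\frac12)$. Suppose $d=h^{-p}\to\infty$ and $d=o(n^2)$.

*(i)* If $\log_2n\le m=o(d\wedge n/\log^3n)$, the conclusions of Theorem 4.1 hold for every $(m,o(n))$-logger.

*(ii)* If $m/d\to\infty$, then under $H_0$ some $(m,o(n))$-logger makes the test anti-conservative.

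*(iii)* In case (i), let $h=n^{-2/(4s+p)}$ and let $f_a-f_{a'}$ lie in a fixed ball of $H^s(\mathbb R^p)$. The power tends to one whenever $n^{2s/(4s+p)}\|f_a-f_{a'}\|_2\to\infty$.

The rate in (iii) is the minimax rate for independent data (Li and Yuan, 2024). At that bandwidth $d$ is polynomial in $n$, while the memories in Example 3.2 are logarithmic.

## 6 DISCUSSION

For kernel tests of growing effective dimension, limited memory justifies i.i.d. calibration under designs that are not stable. Memory can also be read from the description of an algorithm, whereas stability typically depends on unknown gaps between arms.

The results are asymptotic, and we report no simulations. They do not cover a fixed kernel on a fixed outcome law, for which $\rho(1)$ does not vanish. Nor do they cover loggers that refit on an uncompressed history, or outcome models trained on the same log. Stabilized tests such as that of Zenati et al. (2026) remain relevant in those cases. For fully sequential loggers ($L=1$), our converse uses $O(k\log n)$ bits, and we do not know whether the logarithm is necessary.

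# Appendix

Appendix A proves a normal approximation for martingales generated with bounded memory. Appendix B derives the results of Section 4, and Appendix C those of Section 5. For a real martingale $N$, we write $[N]$ and $\langle N\rangle$ for its realized and predictable quadratic variations, taken at time $n$ unless indexed.

## A QUADRATIC STATISTICS OF BOUNDED-MEMORY MARTINGALES

### A.1 Setting and main bound

Keep the independent variables $\omega_t$, the checkpoints and the states, with $m\ge\log_2n$. For $t_j<t\le t_{j+1}$ put $t^-=t_j$. Call a variable $x_t$ *local* if it is a measurable function of $(M_j,\omega_{t_j+1},\dots,\omega_t)$. Then $\mathbb E[x_t\mid\mathcal F_{t-1}]$ is also local.

**Assumption A.1.** The $\xi_t=w_t\psi(Z_t)$ are local martingale differences in a separable Hilbert space, with $w_t$ real and $\|\psi\|^2\le\kappa$. There are a probability measure $P$, local predictable $\alpha_t\ge0$, and a constant $\beta\ge1/n$ such that, for all measurable $F\ge0$,

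$$\mathbb E[w_t^2F(Z_t)\mid\mathcal F_{t-1}]\le\alpha_t\int F\,dP,\qquad \sum_t\alpha_t\le1,\qquad \alpha_t\vee w_t^2\le\beta .$$

In this appendix $\Gamma=\int\psi\otimes\psi\,dP$, and we assume $\|\Gamma\|_{\rm HS}\le1$ and $\|\Gamma\|_{\rm op}\le\lambda$.

Write $q=\beta\kappa$, $|x|_\Gamma^2=\langle x,\Gamma x\rangle$ and $\Sigma_t=\mathbb E[\xi_t\otimes\xi_t\mid\mathcal F_{t-1}]$. For an interval $J$, let $S_J$, $C_J$ and $\hat C_J$ be the sums over $J$ of $\xi_t$, $\Sigma_t$ and $\xi_t\otimes\xi_t$. On these sums, a subscript $t$ means $J=[1,t]$. We repeatedly use

$$\|\xi_t\|^2\le q,\qquad\Sigma_t\preceq\alpha_t\Gamma,\qquad\sum_t\mathbb E|\xi_t|_\Gamma^2\le1 .$$

Set

$$U=\sum_{s<t}\langle\xi_s,\xi_t\rangle,\qquad V=\sum_{s<t}\langle\xi_s,\xi_t\rangle^2,\qquad W=\tfrac12\|C_n\|_{\rm HS}^2 .$$

Let $\nu=1$ if $\alpha_t\equiv1/n$, and $\nu=\log n$ otherwise. Define

$$\varepsilon=\sqrt m\,\big(\nu\lambda+\sqrt{\lambda q}\,\log^{3/2}n\big)+q+\sqrt{\beta L},$$

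and assume $\varepsilon\le1$. Let $\mathcal D$ be the class of functions $f(x)=\int\hat f(\theta)e^{i\theta x}d\theta$ with $\hat f$ bounded and compactly supported. Let $G\sim\mathcal N(0,1)$.

**Proposition A.2.** Under Assumption A.1, $\mathbb E|V-W|\lesssim\varepsilon$. Moreover, let $g$ and $\sigma>0$ be functions of $M$ with $|g|\le1$ and $\sigma\ge\sigma_0$ on $\{g\ne0\}$, where $0<\sigma_0\le1$. For every $f\in\mathcal D$,

$$\big|\mathbb E\big[g\,(f(U/\sigma)-\mathbb Ef(G))\big]\big|\le C_f\Big(\frac\varepsilon{\sigma_0^2}+\mathbb E\big[|g|\,(1\wedge|W/\sigma^2-1|)\big]\Big).$$

### A.2 Two maximal inequalities

**Lemma A.3 (Selection by the state).** Let $(N^x)_x$ be a jointly measurable family of square-integrable real martingales started at zero. Suppose a random variable $R\ge0$ satisfies $[N^x]+\langle N^x\rangle\le R^2$ for all $x$. If $x_t$ is local and $1\le p<p'$, then

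$$\big\|\max_t|N^{x_t}_{t^-}|\big\|_p\le C_{p,p'}\sqrt m\,\|R\|_{p'} .$$

*Proof.* Since $e^{u-u^2/2}\le1+u+u^2/2$, the process $\exp\{\theta N_s^x-\frac{\theta^2}2([N^x]_s+\langle N^x\rangle_s)\}$ is a supermartingale.

Fix $t$ and condition on $\omega_{t^-+1},\dots,\omega_t$, which are independent of $\mathcal F_{t^-}$. Then $x_t$ ranges over at most $2^m$ fixed values. Summing over them gives

$$\mathbb E\exp\{\theta N^{x_t}_{t^-}-\theta^2R^2/2\}\le2^m .$$

Let $y=\|R\|_{p'}$, $\bar R^2=R^2+y^2$ and $\mathcal Z=\max_t|N_{t^-}^{x_t}|/\bar R$. Integrate over $\theta\sim\mathcal N(0,y^{-2})$ and sum over $t$ to obtain

$$\mathbb E\big[(y/\bar R)\,e^{\mathcal Z^2/2}\big]\le n2^m\le4^m.$$

Since $\mathbb E\bar R\le2y$, Cauchy–Schwarz gives $\mathbb Ee^{\mathcal Z^2/4}\le2^{m+1/2}$. Every fixed $L^r$ norm of $\mathcal Z$ is therefore $O(\sqrt m)$. Hölder's inequality applied to $\mathcal Z\bar R$ finishes the proof. ∎

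For $2^l<n$, call the sets $(i2^l,(i+1)2^l]\cap[1,n]$ the dyadic intervals of level $l$. On each of them $\sum\alpha_t\le\bar\alpha_l$, where $\bar\alpha_l=2^l/n$ if $\alpha_t\equiv1/n$ and $\bar\alpha_l=1$ otherwise. Note that $\sum_l\bar\alpha_l^{1/2}\lesssim\nu$.

**Lemma A.4 (Empirical covariances).** There is $\Xi\ge0$ with $\|\Xi\|_2\lesssim q\log n$ such that $\|\hat C_n\|_{\rm op}\le2\lambda+\Xi$, and $\|\hat C_J\|_{\rm op}\le2\bar\alpha_l\lambda+\Xi$ for every level $l$ and every dyadic $J$ of that level.

*Proof.* First suppose the dimension is finite. Fix $J$ with $\sum_J\alpha_t\le\bar\alpha\le1$, and put $B_t=\xi_t\otimes\xi_t/q$. Since $0\preceq B_t\preceq I$, we have $e^{B_t}\preceq I+2B_t$, so $\log\mathbb E[e^{B_t}\mid\mathcal F_{t-1}]\preceq2\alpha_t\Gamma/q$.

Lieb's theorem gives $\mathbb E\operatorname{Tr}e^{H+B}\le\operatorname{Tr}e^{H+\log\mathbb Ee^B}$ for a fixed symmetric $H$ and a random symmetric $B$ (Tropp, 2011). Hence

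$$\operatorname{Tr}\exp\Big\{\sum_{s\in J,\,s\le t}B_s+\frac2q\Big(\bar\alpha-\sum_{s\in J,\,s\le t}\alpha_s\Big)\Gamma\Big\}$$

is a supermartingale. Using $\operatorname{Tr}\Gamma/q\le1/\beta\le n$,

$$\mathbb E\operatorname{Tr}\big(e^{\hat C_J/q}-I\big)\le\operatorname{Tr}\big(e^{2\bar\alpha\Gamma/q}-I\big)\le2n\,e^{2\bar\alpha\lambda/q}.$$

So $\mathbb E\exp\{(\|\hat C_J\|_{\rm op}-2\bar\alpha\lambda)/q\}\le1+2n$. This bound is dimension-free, and it extends to the general case by compression and monotone convergence.

Let $\Xi$ be the largest positive part of $\|\hat C_J\|_{\rm op}-2\bar\alpha\lambda$ over the $O(n)$ intervals in the statement. Then $\mathbb Ee^{\Xi/q}\lesssim n^2$, which gives the claim. ∎

### A.3 Quadratic variations

Put $D_t=\langle S_{t^-},\xi_t\rangle$ and $U'=\sum_tD_t$.

**Lemma A.5.** *(a)* $\mathbb E(U-U')^2\le\beta L$ and $\sum_t\mathbb ED_t^4\lesssim\lambda q+q^2$. These bounds do not use locality.

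*(b)* $\mathbb E|\langle U'\rangle-W|+\mathbb E|V-W|\lesssim\varepsilon$.

*Proof.* (a) By martingale orthogonality, $\mathbb E(U-U')^2\le\beta\sum_t\mathbb E|S_{t-1}-S_{t^-}|_\Gamma^2\le\beta L$.

For fixed $z$, the martingale $\langle S_t,\psi(z)\rangle$ has predictable variation at most $|\psi(z)|_\Gamma^2$, which is at most $\lambda\kappa$. The fourth moments of its increments sum to at most $\beta\kappa^2|\psi(z)|_\Gamma^2$. Also $\int|\psi|_\Gamma^2\,dP\le1$. The Burkholder and Rosenthal inequalities (Hall and Heyde, 1980, Section 2.4) give

$$\beta\int\mathbb E\Big[\max_t\langle S_t,\psi\rangle^4+\langle\psi,\hat C_n\psi\rangle^2\Big]dP\lesssim\lambda q+q^2. \tag{3}$$

Since $\mathbb E[D_t^4\mid\mathcal F_{t-1}]\le\beta\alpha_t\int\langle S_{t^-},\psi\rangle^4dP$, part (a) follows.

(b) For an operator $0\preceq\Theta\preceq\Gamma$, define the martingales

$$N_s^\Theta=\sum_{r\le s}\langle\Theta S_{r-1},\xi_r\rangle,\qquad\tilde N_s^\Theta=\operatorname{Tr}\big(\Theta(\hat C_s-C_s)\big).$$

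They satisfy

$$\langle S_s,\Theta S_s\rangle-\operatorname{Tr}(\Theta C_s)=2N_s^\Theta+\tilde N_s^\Theta. \tag{4}$$

We bound their variations uniformly in $\Theta$. Since $0\le\langle\xi_r,\Theta\xi_r\rangle\le|\xi_r|_\Gamma^2\le\lambda q$,

$$[\tilde N^\Theta]+\langle\tilde N^\Theta\rangle\le3\lambda q\sum_r\big(|\xi_r|_\Gamma^2+\operatorname{Tr}(\Gamma\Sigma_r)\big). \tag{5}$$

The right side has mean at most $6\lambda q$. Since $\|\Theta x\|^2\le\lambda|x|_\Gamma^2$,

$$\langle N^\Theta\rangle\le\lambda^2\max_r|S_r|_\Gamma^2. \tag{6}$$

By Doob's inequality, the right side has mean at most $4\lambda^2$.

For the realized variation of $N^\Theta$, use the binary expansion of $r-1$. It writes $[1,r-1]$ as the disjoint union of the left siblings $I$ of those dyadic intervals $J\ni r$ that are right children. Let $Q_l$ be the sum of $|S_I|_\Gamma^2$ over intervals of level $l$, so that $\mathbb EQ_l\le1$. By Minkowski's inequality and Lemma A.4,

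$$[N^\Theta]^{1/2}\le\sum_l\Big(\sum_{(I,J)\text{ of level }l}\langle\Theta S_I,\hat C_J\Theta S_I\rangle\Big)^{1/2}\le\sum_l\big(\lambda(2\bar\alpha_l\lambda+\Xi)\,Q_l\big)^{1/2}.$$

By Hölder's inequality, the last expression has $L^{4/3}$ norm $\lesssim\nu\lambda+\sqrt{\lambda q}\log^{3/2}n$.

Apply Lemma A.3 with $(p,p')=(1,4/3)$ to the local operators $\Theta_t=\Sigma_t/\alpha_t$, taking $\Theta_t=0$ if $\alpha_t=0$. This yields

$$\mathbb E\max_t|N^{\Theta_t}_{t^-}|+\mathbb E\max_t|\tilde N^{\Theta_t}_{t^-}|\lesssim\varepsilon. \tag{7}$$

Let $W'=\sum_t\operatorname{Tr}(\Sigma_tC_{t^-})$. The difference $W-W'$ is half the sum of $\|C_J\|_{\rm HS}^2$ over the windows $J$ between checkpoints, so it lies in $[0,\beta L]$. Since $\langle U'\rangle=\sum_t\alpha_t\langle S_{t^-},\Theta_tS_{t^-}\rangle$, equations (4) and (7) give $\mathbb E|\langle U'\rangle-W'|\lesssim\varepsilon$.

Finally, $V=\sum_t\langle\xi_t,\hat C_{t-1}\xi_t\rangle$ has compensator $\sum_t\operatorname{Tr}(\Sigma_t\hat C_{t-1})$. By (3), their difference has second moment $\lesssim\lambda q+q^2$. Replacing $\hat C_{t-1}$ by $\hat C_{t^-}$ costs at most $\beta L$ in mean. The resulting sum is $W'+\sum_t\alpha_t\tilde N_{t^-}^{\Theta_t}$, and (7) applies. ∎

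### A.4 Near-orthogonality to the logger

**Lemma A.6.** Let $g$ be a function of $M$ and let $H_t$ be predictable, with $|g|\le1$ and $|H_t|\le1$. Then $|\mathbb E[g\sum_tH_tD_t]|\lesssim\varepsilon$.

*Proof.* By splitting into real and imaginary parts, we may take all variables real. Let $g_t=\mathbb E[g\mid\mathcal F_t]$. The final state is a function of any checkpoint state and the later $\omega$'s, so $g_t-g_{t-1}$ is local. Put

$$v_t=\mathbb E[(g_t-g_{t-1})\xi_t\mid\mathcal F_{t-1}],\qquad b_t^2=\mathbb E[(g_t-g_{t-1})^2\mid\mathcal F_{t-1}].$$

Then $v_t$ is local, $\|v_t\|^2\le\lambda\alpha_tb_t^2$ by Cauchy–Schwarz, and $\mathbb E\sum_tb_t^2\le1$. Let $u_t=v_t/\|v_t\|$, or zero if $v_t=0$. Since $\mathbb E[gH_tD_t]=\mathbb E[H_t\langle S_{t^-},v_t\rangle]$,

$$\Big|\mathbb E\Big[g\sum_tH_tD_t\Big]\Big|\le\sqrt\lambda\;\mathbb E\Big[\max_t|\langle S_{t^-},u_t\rangle|\sum_t\sqrt{\alpha_t}\,b_t\Big]\le\sqrt\lambda\,\big\|\max_t|\langle S_{t^-},u_t\rangle|\big\|_2 .$$

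The martingales $\langle S_t,u\rangle$ with $\|u\|\le1$ satisfy Lemma A.3 with $R^2=3\lambda+\Xi$. Taking $(p,p')=(2,4)$ bounds the right side by a constant times $\sqrt{m\lambda(\lambda+q\log n)}$, which is $\lesssim\varepsilon$. ∎

### A.5 Proof of Proposition A.2

The first claim is in Lemma A.5. For the second, let $\hat f$ be supported in $[-K_0,K_0]$ and put $K=2K_0^2$. Constants may now depend on $f$. For real $\theta$ define

$$x_t=\theta D_t\,\mathbb 1\{\theta^2\langle U'\rangle_t\le K\},\qquad s_t^2=\mathbb E[x_t^2\mid\mathcal F_{t-1}],\qquad\mathcal E_t(\theta)=\exp\sum_{r\le t}\big(ix_r+s_r^2/2\big).$$

The indicator is predictable, $\sum_ts_t^2\le K$, and $|\mathcal E_t|\le e^{K/2}$. Taylor's formula gives

$$\mathcal E_t-\mathcal E_{t-1}=\mathcal E_{t-1}\Big(ix_t-\tfrac12(x_t^2-s_t^2)+O(|x_t|^3+s_t^3)\Big).$$

Sum over $t$. By Lemma A.5(a), the martingale formed by the second terms has $L^2$ norm $\lesssim\theta^2\varepsilon$. The remainders have total mean

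$$\lesssim\sum_t\mathbb E|x_t|^3\le\Big(K\sum_t\mathbb Ex_t^4\Big)^{1/2}\lesssim\theta^2\varepsilon.$$

Lemma A.6 handles the first terms. Thus, for every bounded function $g'$ of $M$,

$$\big|\mathbb E[g'(\mathcal E_n(\theta)-1)]\big|\lesssim\|g'\|_\infty(|\theta|+\theta^2)\,\varepsilon. \tag{8}$$

Since $f$ is Lipschitz, replacing $U$ by $U'$ costs $O(\varepsilon/\sigma_0)$. Now write

$$f(U'/\sigma)=\int\sigma\hat f(\sigma\theta)\,e^{i\theta U'}d\theta .$$

If $|\sigma\theta|\le K_0$ and $\langle U'\rangle\le2\sigma^2$, all the indicators above equal one. Therefore, whenever $|\sigma\theta|\le K_0$,

$$\big|e^{i\theta U'}-e^{-\theta^2\sigma^2/2}\mathcal E_n(\theta)\big|\lesssim1\wedge|\langle U'\rangle/\sigma^2-1| .$$

By Lemma A.5(b), we may therefore replace $\mathbb E[gf(U'/\sigma)]$, within the claimed error, by

$$\int\mathbb E[g_\theta\,\mathcal E_n(\theta)]\,d\theta,\qquad g_\theta=g\,\sigma\hat f(\sigma\theta)\,e^{-\theta^2\sigma^2/2}.$$

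The variable $g_\theta$ is a function of $M$. It is $O(1/|\theta|)$ and vanishes for $|\theta|>K_0/\sigma_0$. By (8), replacing $\mathcal E_n(\theta)$ by $1$ costs $O(\varepsilon/\sigma_0^2)$. Finally, $\int g_\theta\,d\theta=g\,\mathbb Ef(G)$. ∎

**From $\mathcal D$ to distribution functions.** The class $\mathcal D$ is uniformly dense in $C_0(\mathbb R)$. Vague convergence of probability measures to $\mathcal N(0,1)$ implies convergence in Kolmogorov distance. Hence any prescribed Kolmogorov accuracy follows from close enough agreement on finitely many $f\in\mathcal D$. Taking the supremum over $g$ in Proposition A.2 bounds $\mathbb E|\mathbb E[f(U/\sigma)\mid M]-\mathbb Ef(G)|$. Vanishing bounds thus give conditional convergence in the form used in Section 4, and $o_p(1)$ perturbations preserve it.

## B PROOFS FOR VALIDITY AND POWER

### B.1 Proof of Theorem 4.1

**Step 1: decomposition.** Let $\Pi$ project onto the top $m$ eigenvectors of $\Gamma$. Put $c^2=\delta/(2n)$ and

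$$\bar w_t=\frac{\mathbb 1\{A_t=a\}}{\pi_t(a\mid X_t)}-\frac{\mathbb 1\{A_t=a'\}}{\pi_t(a'\mid X_t)},\qquad\xi_t=c\,\bar w_t\,(I-\Pi)\big(\phi(Y_t)-\eta(A_t)\big).$$

Then $c\hat\phi_t=\xi_t+e_t+c\Psi$, where

$$e_t=c\,\bar w_t\,\Pi\big(\phi(Y_t)-\eta(A_t)\big)+c\sum_{b\in\{a,a'\}}\pm\Big(\frac{\mathbb 1\{A_t=b\}}{\pi_t(b\mid X_t)}-1\Big)\big(\eta(b)-\bar\mu(b,X_t)\big),$$

with sign $+$ for $a$ and $-$ for $a'$. Both $\xi_t$ and $e_t$ are martingale differences.

Take $Z_t=(A_t,Y_t)$ and $\psi(b,y)=(I-\Pi)(\phi(y)-\eta(b))$. Let $P$ be the law of $(b,Y(b))$ for $b$ uniform on $\{a,a'\}$. For $F\ge0$,

$$\frac\delta n\int F\,dP\le\mathbb E[c^2\bar w_t^2F(Z_t)\mid\mathcal F_{t-1}]\le\frac1n\int F\,dP .$$

So $\xi_t$ satisfies Assumption A.1 with $\alpha_t=1/n$, $\beta=1/(n\delta)$, norm bound $4\kappa$, operator $(I-\Pi)\Gamma$ and $\lambda=\lambda_m$. The lower bound gives $W\ge\delta^2(1-\rho(m))/2$, which is at least $\delta^2/4$ for large $n$.

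**Step 2: the variance can be stored.** Since $C_n\preceq\Gamma$, we can choose a deterministic finite-dimensional subspace such that compressing to it changes $\|C_n\|_{\rm HS}$ by at most $1/n$. On that subspace, let $\Lambda_1,\dots,\Lambda_k$ be matrices with i.i.d. standard normal entries, independent of the data.

For the proof only, enlarge the state by the $k$ running sums of $\langle\Lambda_i,\Sigma_t\rangle_{\rm HS}$. Each summand is truncated to $[-1,1]$ and rounded to a multiple of $n^{-2}$. Given the $\Lambda_i$, the summands are local, and the enlarged state has $O(km)$ bits.

Given the data, each raw summand is centered Gaussian with variance at most $n^{-2}$. So truncation occurs with probability at most $k/n$. The exact sums are i.i.d. centered Gaussians with standard deviation $\sqrt{2W}+O(1/n)$, and rounding changes each by at most $1/n=o(\delta)$.

Let $\sigma^2$ be half the mean square of the stored sums, or $\delta^2/16$ if that is larger. If $k\to\infty$ and $k=o(n)$, then $\sigma^2/W\to1$ in probability.

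**Step 3: normality of the main term.** Because $m\lambda_m^2\le\rho(m)$, the enlarged system has

$$\varepsilon^2\lesssim k\,\delta^{-2}\big(\rho(m)+r_n+L/n\big).$$

By (1), we can let $k\to\infty$ so slowly that $\varepsilon=o(\delta^2)$. Apply Proposition A.2 conditionally on the $\Lambda_i$, with $\sigma_0=\delta/4$. It shows that $U/\sigma$ is asymptotically standard normal given the $\Lambda_i$ and the enlarged final state. It also gives $V/\sigma^2\to1$ in probability.

**Step 4: the remaining terms.** Let $x_t,y_t$ be adapted, with conditional second-moment operators at most $\Gamma_1/n$ and $\Gamma_2/n$ for deterministic $\Gamma_1,\Gamma_2$. Successive conditioning gives

$$\sum_{s<t}\mathbb E\langle x_s,y_t\rangle^2\le\operatorname{Tr}(\Gamma_1\Gamma_2). \tag{9}$$

If both sequences are martingale differences, $\mathbb E(\sum_{s<t}\langle x_s,y_t\rangle)^2$ obeys the same bound.

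For $\xi_t$ we may use the operator $\Gamma$. For $e_t$ and for $e_t+c\Psi$ we may use

$$\Gamma'=2\Pi\Gamma+2\sum_{b\in\{a,a'\}}\mathbb E\big(\eta(b)-\bar\mu(b,X)\big)^{\otimes2}+\Psi\otimes\Psi .$$

In case (i), $\chi:=\|\Gamma'\|_{\rm HS}\lesssim\sqrt{\rho(m)}+\zeta+1/n=o(\delta^2)$. Expand

$$c^2\Big(U_n-\binom n2\tau^2\Big)=\sum_{s<t}\langle\xi_s+e_s,\xi_t+e_t\rangle+(n-1)\,c\,\Big\langle\Psi,\sum_t(\xi_t+e_t)\Big\rangle. \tag{10}$$

The first term is $U+O_p(\sqrt\chi)$. The second has variance $\lesssim n\tau^2(\lambda_1+\zeta)=o(\delta^2)$. By (9) and the triangle inequality in $\ell^2$, also $c^2\sqrt{V_n}=\sqrt V+O_p(\sqrt\chi)$.

All these errors are $o_p(\sigma)$, so $T_n-\Delta_n=U/\sigma+o_p(1)$. This proves conditional normality. Moreover $\Delta_n=c^2\binom n2\tau^2/\sigma+o_p(1)$, and the leading term is a bounded function of the enlarged state. The power formula follows.

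In case (ii), the same estimates show that the right side of (10) is $O_p(1+\sqrt n\,\tau)$ and that $c^2\sqrt{V_n}=O_p(1+\tau^2)$. Here the term $\Psi\otimes\Psi$ in $\Gamma'$ is needed only for the bound on $V_n$. Since $c^2\binom n2\tau^2\asymp n\tau^2$ and $n\tau^2/(1+\tau^2)\to\infty$, we get $T_n\to\infty$. ∎

### B.2 Proof of Theorem 4.2

All bounds below are uniform over loggers. We may therefore condition on the seeds and assume that $A_t$ is predictable. Add the two pull counts to the state, which keeps the memory $O(m)$. Let $P$ be the common outcome law and $\psi=\phi-\eta(a)$.

Let $U_{aa}$, $U_{a'a'}$ and $U_{aa'}$ be the sums of $\langle\psi(Y_s),\psi(Y_t)\rangle$ over unordered pairs within $a$, within $a'$, and across the arms. Centering does not change the estimator, so

$$\widehat{\mathrm{MMD}}{}^2=\frac{2U_{aa}}{N(N-1)}+\frac{2U_{a'a'}}{N'(N'-1)}-\frac{2U_{aa'}}{NN'} .$$

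We work on the event $N\wedge N'\ge N_*$.

**Step 1: cells.** Let $\vartheta=\log^{-2}n$. Partition the range of $(N,N')$ into $O(\log^6n)$ cells $[x,(1+\vartheta)x)\times[x',(1+\vartheta)x')$ with $x,x'\ge N_*$.

For a given cell, put $u^{-2}=2(1/x+1/x')$. Let $w_t=u/x$ on the first $\lfloor2x\rfloor$ pulls of $a$, let $w_t=-u/x'$ on the first $\lfloor2x'\rfloor$ pulls of $a'$, and let $w_t=0$ otherwise. Then $\xi_t=w_t\psi(Y_t)$ satisfies Assumption A.1 with $\alpha_t=w_t^2$, $\beta=1/N_*$ and $\lambda=\lambda_1$. By (2), $\varepsilon=o(\log^{-6}n)$.

On the cell, $W=\frac12u^4(N/x^2+N'/x'^2)^2$. This is a function of the state and lies in $[\frac18,\frac18(1+\vartheta)^2]$. Apply Proposition A.2 with $\sigma^2=W$ and with $g$ supported on the cell, then sum over cells. The total error vanishes. So $U/\sigma$, computed in the realized cell, is asymptotically standard normal given $(M,N,N')$.

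**Step 2: discretization.** Comparing the coefficients of the three sums gives

$$\Big|\frac U\sigma-\frac{\widehat{\mathrm{MMD}}{}^2}{\sqrt2\,(1/N+1/N')}\Big|\lesssim\Big(\vartheta+\frac1{N_*}\Big)\Big(\frac{|U_{aa}|}N+\frac{|U_{a'a'}|}{N'}+\frac{|U_{aa'}|}{\sqrt{NN'}}\Big).$$

Now use coarser cells $[x,2x)\times[x',2x')$, of which there are $O(\log^2n)$. On such a cell, the three sums agree with the martingales built from the first $\lfloor2x\rfloor$ and $\lfloor2x'\rfloor$ pulls. By Doob's inequality, these have second moments $O(x^2)$, $O(x'^2)$ and $O(xx')$. The last factor therefore has second moment $O(\log^2n)$. Since $N_*\gg\log^{15}n$ by (2), the difference is $o_p(1)$.

**Step 3: the studentizer.** Actions are predictable and both arms have law $P$. The pooled outcomes, in order of collection, therefore form an initial segment of an i.i.d. sequence.

Let $\hat H_j$ be the estimator computed from the first $j$ terms of that sequence. Its kernel has mean $\operatorname{Tr}\Gamma^2=1$ and takes values in $[0,4\kappa^2]$. Its first projection is $(|\psi|_\Gamma^2+1)/2$, which has variance at most $\lambda_1\kappa$. Since $U$-statistics are reverse martingales, Doob's inequality and Hoeffding's variance formula give

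$$\mathbb E\sup_{j\ge N_*}(\hat H_j-1)^2\lesssim\frac{\lambda_1\kappa}{N_*}+\frac{\kappa^2}{N_*^2}\to0 .$$

Hence $T_n'=U/\sigma+o_p(1)$ on the event considered. ∎

## C PROOFS FOR SHARPNESS

### C.1 Proof of Theorem 5.1

Since $\lambda_1\to0$, we may decrease $k$ so that $\lambda_k>0$ and $\rho(k)\to\rho_0\in(0,1]$. Let $\Pi$ project onto the top eigenvectors $\mathbf e_1,\dots,\mathbf e_k$ of $\Gamma$.

Use the checkpoints $\lfloor jn/B\rfloor$. Divide time into a fixed number $K$ of stages, ending at checkpoints $n_j=(j/K+o(1))n$. In stage $j$, play $a$ with probability $p_j$ and $a'$ otherwise. With $\bar w_t$ as in B.1, put

$$c_j=\frac1{p_j(1-p_j)},\qquad s_j=\frac1K\sum_{i\le j}c_i,\qquad\xi_t=\frac{\bar w_t}{\sqrt n}\big(\phi(Y_t)-\eta(a)\big).$$

Define $U_j^+=\sum_{s<t\le n_j}\langle\Pi\xi_s,\xi_t\rangle$, and define $U_j^-$ in the same way with $I-\Pi$.

**Step 1: fixed schedules.** Fix $(p_1,\dots,p_K)$, on which constants may depend. In stage $j$ we have $\Sigma_t=c_j\Gamma/n$.

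The increments of $U^+$ and $U^-$ are conditionally uncorrelated, because $\Pi$ commutes with $\Gamma$. Their conditional variances are $(c_j/n)\langle S_{t-1},\Theta S_{t-1}\rangle$, with the fixed operators $\Theta=\Pi\Gamma$ and $\Theta=(I-\Pi)\Gamma$. By (4)–(6), each quadratic form differs from its mean by $O(\lambda_1+\sqrt{\lambda_1\kappa/n})$ in $L^2$. Lemma A.5(a) with $L=1$, applied to each projected sequence, gives Lyapunov's condition.

The martingale central limit theorem and the Cramér–Wold device now yield

$$(U_j^+,U_j^-)_{j\le K}\Rightarrow\Big(\sqrt{\rho_0}\,\mathbb B(s_j^2/2),\ \sqrt{1-\rho_0}\,\mathbb B'(s_j^2/2)\Big)_{j\le K}, \tag{11}$$

where $\mathbb B,\mathbb B'$ are independent Brownian motions. By (3) and (5) with $\Theta=\Gamma$, we also have $V\to s_K^2/2$ in probability. The outcome model is negligible by (9), since $\zeta\to0$. Thus

$$T_n=\sqrt2\,(U_K^++U_K^-)/s_K+o_p(1).$$

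**Step 2: tracking $U^+$.** The logger stores a vector $\tilde S$ and a scalar $\tilde U$, both initially zero. After each window $J$ it updates

$$\tilde U\leftarrow\tilde U+\langle\tilde S,S_J\rangle,\qquad\tilde S\leftarrow\tilde S+\Pi S_J .$$

It then rounds $\tilde U$ to a multiple of $B^{-2}$, and coordinate $i$ of $\tilde S$ to a multiple of $\sqrt{\lambda_i}B^{-2}$.

At every checkpoint $t$, we have $|\tilde S-\Pi S_t|_\Gamma\le1/B$. Under a fixed schedule, the error in $\tilde U$ has three parts. The omitted within-window pairs have variance $O(1/B)$. The rounding of $\tilde S$ contributes a martingale with variance $O(1/B^2)$. The rounding of $\tilde U$ contributes at most $1/B$. So $\tilde U=U_j^++o_p(1)$ at time $n_j$.

By Doob's inequality, $\mathbb E\max_t\sum_{i\le k}\langle S_t,\mathbf e_i\rangle^2/\lambda_i=O(k)$ and $\max|\tilde U|=O_p(1)$. With probability tending to one, the integer vector encoding $\tilde S$ therefore stays in the Euclidean ball of radius $B^3\sqrt k$, and $|\tilde U|\le B$. By a volume bound, this ball contains at most $(CB^3)^k$ integer points. On overflow, let the logger stop tracking and play uniformly. Its memory, including its past stage choices, is $O(k\log B)$ bits.

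**Step 3: adaptive schedules.** Let the logger choose among finitely many schedules by thresholding

$$G_j=\frac{\tilde U\text{ at time }n_j}{s_j\sqrt{\rho_0/2}} .$$

Up to the negligible overflow event, the probability that it follows a given schedule and the test rejects can be computed under that fixed schedule. It is the probability that the rule returns the same schedule and the test rejects. Summing over schedules, the limiting size can be computed from (11). Below, $G_j$ and $T$ denote the limiting variables and $z=z_{1-\gamma}$.

*(i)* Take $K=2$ and $p_1=\frac12$. Choose $p_2=\frac12$ if $G_1>0$, and $p_2=\delta$ otherwise. Under either fixed schedule, $(G_1,T)$ is standard bivariate normal with correlation $4\sqrt{\rho_0}/(4+c_2)$. Call the two correlations $r>r'$. The limiting size is

$$\mathbb P_r(G_1>0,T>z)+\mathbb P_{r'}(G_1\le0,T>z)=\gamma+\mathbb P_r(G_1>0,T>z)-\mathbb P_{r'}(G_1>0,T>z).$$

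This exceeds $\gamma$, because the derivative of a bivariate normal orthant probability in the correlation is the density at the corner.

*(ii)* Fix $x>0$ and $R\ge4$. Choose $p_j\le\frac12$ with $c_j=R^j$ until the first stage at which $G_j>x$, and use $p=\frac12$ afterwards. The floor is at least $R^{-K}$.

As $R\to\infty$, the correlations $s_i/s_j$ between $G_i$ and $G_j$ under the unstopped schedule vanish for $i<j$. If the rule stops at stage $j$, then $s_j/s_K\to1$. So $T$ approaches $\sqrt{\rho_0}\,G_j+\sqrt{1-\rho_0}\,G$, with $G$ an independent standard normal. As $R\to\infty$, the limiting size is therefore at least

$$\big(1-\Phi(x)^K\big)\,\mathbb P\big(\sqrt{\rho_0}\,x+\sqrt{1-\rho_0}\,G>z\big)-o(1).$$

Choose $x$ large, then $K$, then $R$. ∎

### C.2 Proof of Corollary 5.2

For an integer $j\ge1$, we have $\rho(jm)\le j\rho(m)$ and $jm\lambda_{jm}\le jm\lambda_m$. If $\rho(m)\to0$, Theorem 4.1 therefore applies to $m'=jm$ when $j\to\infty$ slowly enough.

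Otherwise, pass to a subsequence on which $\rho(m)$ is bounded below. Given any $m'$ with $m'/m\to\infty$, apply Theorem 5.1(i) with $k=m$ and with $B\to\infty$ so slowly that the memory is at most $m'$. ∎

### C.3 Proof of Corollary 5.3

Before normalization, consider the uncentered second-moment operator of $\phi(Y)$ under the equal mixture of the two laws. Schur's test bounds its operator norm by $O(h^p)$.

Its squared Hilbert–Schmidt norm is $\mathbb E\,k_{\mathcal Y}(Y,Y')^2\asymp h^p$. The upper bound uses the bounded densities. The lower bound follows by partitioning the cube into $O(h^{-p})$ cells of side at most $h$ and applying Cauchy–Schwarz.

This operator equals $\Gamma+\frac12\sum_b\eta(b)\otimes\eta(b)$. So the second term has rank at most two and norm $O(h^p)$. After normalization we obtain

$$\kappa\asymp\sqrt d,\qquad\lambda_1+\zeta\lesssim d^{-1/2}.$$

Hence $\rho(m)\lesssim m/d$ and $r_n\lesssim m\log^3n/n+d/n^2+1/d$, which proves (i).

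Next, $1-\rho(k)\le\lambda_k\operatorname{Tr}\Gamma\le\kappa^2/k\lesssim d/k$. Part (ii) follows from Theorem 5.1(i) with $d\ll k\ll m$ and $B\to\infty$ slowly.

For (iii), put $f=f_a-f_{a'}$. Plancherel's identity, restricted to frequencies of norm at most $1/h$, gives after normalization

$$\tau^2\gtrsim h^{p/2}\big(\|f\|_2^2-h^{2s}\|f\|_{H^s}^2\big).$$

Since $nh^{p/2}=h^{-2s}$ and $\|f\|_2/h^s\to\infty$, we have $n\tau^2\to\infty$, and Theorem 4.1(ii) applies. ∎
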